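\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\Lag}{\mathcal L}
\newcommand{\xs}{x^\star}
\newcommand{\us}{u^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Av}{Av}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1.}\ }

\title{Residual-Controlled Multiplier Learning without a Noise Floor:\\ Optimal Last-Iterate Rates under Sampled Constraints}
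\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decisions learned from samples often have to respect constraints that are also known only through samples. Residual-controlled multiplier learning (RCML) treats such problems by finite-gain multiplier feedback. However, its stochastic guarantee covers only affine constraints, concerns the time average of a stopped process, and has the form $O(T^{-1/2})+O(B^{-1/2})$ for $T$ iterations and batch size $B$. We remove these restrictions by adding transported filters and a vanishing memory leak. For strongly convex objectives and smooth convex constraints, we bound the mean-square error of the last iterate by the sensitivity of the solution to perturbations of the size of the statistical error. The method has one loop, uses one sample per iteration, and is not told this sensitivity. The rate is $O(1/k)$ for every problem on a polyhedral domain, with no logarithm and without linear independence or strict complementarity. For exact Jacobians, a minimax lower bound matches the leading term for every objective and constraint map, up to a power of the condition number. We also show that the noise floor of the unmodified iteration has order $1/B$, with no margin condition.
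\end{abstract}

\section{Introduction}

Safety, fairness and budget requirements in data-driven systems are usually expectations, so an algorithm sees them only through noisy estimates. Augmented primal--dual methods pass these estimates through a projection to obtain a multiplier. In the RCML method of Liu et al.~\cite{rcml}, the projected multiplier, called the pressure, drives the primal step, and a stored multiplier follows it with a finite gain.

The projection turns unbiased noise into bias. For a strongly convex objective and affine constraints, the main stochastic result \cite[Theorem~5.7]{rcml} bounds the time average of the squared error and squared multiplier residual by $O(T^{-1/2})+O(B^{-1/2})$, until the iterates first leave a ball. It therefore needs order $\epsilon^{-4}$ samples to certify accuracy $\epsilon$. A later paper~\cite{bias} removes the bias by recursive estimation and proves almost sure convergence, but its convergence theorem gives no rate. This leaves open how fast such a multiplier loop can converge, and which feature of the problem sets the rate.

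We answer both questions for strongly convex objectives. The idea is to keep the primal and memory gains constant and to let filters do all the averaging. The multiplier loop then runs on a slowly changing model of the problem. We prove that its residual on this model has order $k^{-3/5}$, however degenerate the constraints are. This is smaller than the statistical error $k^{-1/2}$. Each primal step is therefore a contraction toward the solution of a perturbed problem, and to leading order the perturbation has the size of the averaged noise.

The contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds $\E\|x_k-\xs\|^2$, for every $k$ and without stopping, in terms of a sensitivity modulus $\omega$. It allows nonlinear constraints, a convex domain and sampled Jacobians. In the setting of~\cite{rcml} it gives the rate $O(1/(Bk))+O(k^{-6/5})$, which lowers the sample complexity from $\epsilon^{-4}$ to $\epsilon^{-1}$ (Corollary~\ref{cor:affine}).
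\item For nonlinear constraints, one parameter choice gives both the uniform rate $O(k^{-1/2})$ and, on each problem with a polyhedral domain, the rate $O(1/k)$ for the primal error, the multiplier error and the KKT residual (Corollary~\ref{cor:nonlinear}). Proposition~\ref{prop:lower} shows that $\omega$ is also a lower bound for all algorithms.
\item For the unmodified iteration, the noise floor is $O(1/B)$ and this order is attained (Proposition~\ref{prop:floor}). The margin and bounded-noise conditions of \cite[Proposition~5.8]{rcml} are not needed.
\end{itemize}

\section{Related Work}

Three lines of work are relevant: the analysis of augmented primal--dual dynamics, rates under sampled constraints, and the tools from which our method and proofs are built.

\paragraph{Augmented primal--dual dynamics}
With exact feedback, exponential stability is known under rank or linear independence conditions \cite{quli,tang}, and for polyhedral problems without them~\cite{ozaslan}. The closest stochastic results are \cite{rcml,bias}. The second paper characterizes when sampling moves the equilibrium. Its almost sure convergence theorem covers merely convex conic problems, which we do not treat. Our results are quantitative and assume strong convexity.

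\paragraph{Rates under sampled constraints}
For strongly convex problems with sampled constraint values, the constraint extrapolation method~\cite{conex} has last-iterate mean-square error $O(T^{-1/2})$. We recover this order in the worst case and improve it to $O(1/k)$ on every fixed problem with a polyhedral domain.

Recent nested-loop methods for stochastic monotone inclusions make the residual $\widetilde O(T^{-1/2})$ \cite{alacaoglu,jilanzhu}. The logarithms can be removed if one sample can be evaluated at several points and the noise is Lipschitz~\cite{leekim}, which our oracle does not allow. Applied to the KKT system and combined with an error bound, these results also control the distance to the solution. That route pools gradient noise and constraint noise into one residual, so the gradient noise is multiplied by the conditioning of the constraints. Our bound keeps the two apart. It also has no logarithm and holds for a single loop with no prescribed horizon.

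\paragraph{Averaged models, error bounds and moduli}
Recursive averaging of sampled models is used in dual averaging~\cite{xiao}, stochastic majorization--minimization~\cite{mairal} and constrained successive convex approximation~\cite{cssca}. These methods solve a model problem at each iteration, whereas we take one multiplier step. The linear correction in our constraint filter follows Ruszczy\'nski~\cite{rusz}, and the leak is a form of iterative Tikhonov regularization~\cite{koshal}. The stability estimates in Proposition~\ref{prop:modulus} are classical in substance \cite{hoffman,robinson,hager,yen}, and we prove the versions that we need. Measuring statistical difficulty by a modulus of continuity goes back to Donoho and Liu~\cite{donoho}. It was developed for optimization over a known feasible set in \cite{zhu,duchi}. The new parts of our argument are the tracking estimate of Lemma~\ref{lem:tracking}, which uses no error bound, and its combination with a random comparison problem.

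\section{Problem Statement and Preliminaries}

\subsection{Problem and Feedback Model}

We study
\begin{equation}\label{eq:problem}
\min_{x\in\X}f(x)\quad\text{s.t.}\quad c(x)\le0,
\end{equation}
where $\X\subseteq\R^n$ is nonempty, closed and convex, and $c=(c_1,\dots,c_m)$ has Jacobian $J$. Let $\Lag(x,u)=f(x)+\ip{u}{c(x)}$. Norms are Euclidean or spectral unless marked otherwise. The projection onto a set $\mathcal S$ is $\Pi_{\mathcal S}$ and its normal cone is $N_{\mathcal S}$.

\begin{assumption}\label{as:problem}
The functions $f$ and $c$ are differentiable near $\X$. On $\X$, the function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $0<\mu\le L$, each $c_i$ is convex, $\|J\|\le M$, and $J$ is $L_c$-Lipschitz. The solution $\xs$ has a nonempty set $\U^\star$ of KKT multipliers.
\end{assumption}

\begin{assumption}\label{as:noise}
Iteration $k$ observes $\hat g_k=\nabla f(x_k)+\zeta_k$, $\hat c_k=c(x_k)+\varepsilon_k$ and $\hat J_k=J(x_k)+Z_k$, with $\|\hat J_k\|\le M$. Given the past $\F_k$, the three errors have mean zero and
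\[
\E[\|\zeta_k\|^2\mid\F_k]\le\sigma_g^2,\qquad
\E[\|\varepsilon_k\|^2\mid\F_k]\le\sigma_c^2,\qquad
\E[\|Z_k\|_F^2\mid\F_k]\le\sigma_J^2,
\]
where $\sigma_g,\sigma_c>0$ and $\sigma_J\ge0$.
\end{assumption}

The three errors may come from the same sample. A batch of size $B$ divides each variance by $B$, so $B$ is absorbed into the notation. We consider two regimes, each with a multiplier set $\Y$.
\begin{itemize}
\item[(A)] \emph{Affine regime.} Here $\X=\R^n$, $c(x)=Ax-b$, $\hat J_k=A$, $L_c=\sigma_J=0$ and $\Y=\R^m_+$. This is the setting of \cite[Theorem~5.7]{rcml}, without Slater's condition.
\item[(N)] \emph{Nonlinear regime.} The data are general, and $\Y=[0,\bar u]^m$ is a box that contains some KKT multiplier. We put $\Lambda=\bar u\sqrt m$, the diameter of $\Y$.
\end{itemize}
No multiplier bound is needed in (A). There, every product of $\Lambda$ with $L_c$, $\sigma_J$ or a Jacobian error is read as zero. In both regimes we set $\U=\U^\star\cap\Y$ and fix $\us\in\U$.

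\subsection{Projected Pressure and the Unfiltered Backbone}

Following~\cite{rcml}, let $\lambda_\rho(x,u)=[u+\rho c(x)]_+$ and $d_\rho(x,u)=\lambda_\rho(x,u)-u$. The combined residual
\[
\mathcal R(x,u)=\alpha^{-2}\bigl\|x-\Pi_\X\bigl(x-\alpha\nabla_x\Lag(x,\lambda_\rho(x,u))\bigr)\bigr\|^2+\|d_\rho(x,u)\|^2
\]
vanishes exactly at KKT pairs. In regime (A), the iteration analyzed in \cite[Theorem~5.7]{rcml} is, for a constant stepsize,
\begin{equation}\label{eq:raw}
\hat\lambda_k=[u_k+\rho\hat c_k]_+,\qquad
x_{k+1}=x_k-\alpha(\hat g_k+A^\top\hat\lambda_k),\qquad
u_{k+1}=u_k+\theta\alpha(\hat\lambda_k-u_k).
\end{equation}

\subsection{Sensitivity Modulus}

Errors in the gradient tilt the objective, and errors in the constraint values shift the constraints. For a tilt $t\in\R^n$ and a shift $e\in\R^m$, consider the system
\begin{equation}\label{eq:pert}
(y,v)\in\X\times\Y,\qquad -\nabla_x\Lag(y,v)-t\in N_\X(y),\qquad c(y)+e\in N_\Y(v).
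\end{equation}
Its solutions are the saddle points of $\Lag(x,u)+\ip tx+\ip ue$ on $\X\times\Y$. Let $\Theta$ be the set of $(t,e)$ for which a solution exists. By strong convexity $y$ is unique, and we denote it by $x(t,e)$. Every pair $(\xs,u)$ with $u\in\U$ solves \eqref{eq:pert} for $(t,e)=0$.

In (A), $\Theta$ consists of the pairs for which $c(x)+e\le0$ is feasible, and $x(t,e)$ minimizes $f+\ip t\cdot$ under this constraint. In (N), compactness of $\Y$ gives $\Theta=\R^n\times\R^m$, and $x(t,e)$ minimizes $f+\ip t\cdot+\bar u\|[c+e]_+\|_1$ over $\X$. This is the solution of the perturbed constrained problem whenever that problem has a multiplier in $\Y$. In both regimes $\Theta$ is convex.

\begin{definition}
For $\delta_g,\delta_c>0$, the \emph{sensitivity modulus} is
\[
\omega(\delta_g,\delta_c)=\sup_{(t,e)\in\Theta}\frac{\|x(t,e)-\xs\|}{\max\{1,\ \|t\|/\delta_g,\ \|e\|/\delta_c\}} .
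\]
\end{definition}

Thus $\omega$ is the largest displacement caused by a perturbation of size $(\delta_g,\delta_c)$, with larger perturbations discounted in proportion to their size. It is nondecreasing in both arguments, and
\begin{equation}\label{eq:scaling}
\omega(s\delta_g,s\delta_c)\le s\,\omega(\delta_g,\delta_c)\qquad(s\ge1).
\end{equation}

\section{Methodology}

\subsection{Transported Filters and Leaky Memory Tracking}

A plain moving average lags behind the iterate. We therefore move each stored estimate to the current point before mixing in the new sample. Choose constants
\begin{equation}\label{eq:param}
0<\alpha\le\frac1{L+L_c\Lambda},\qquad 0<\rho\le\frac1{8\alpha M^2},\qquad 0<\beta\le1 .
\end{equation}
Put $q=\alpha\mu\in(0,1]$ and $\kappa=1/q$. For the largest admissible $\alpha$, $\kappa$ is the condition number $(L+L_c\Lambda)/\mu$. The filter gain and the leak are
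\[
\gamma_k=\frac{8\kappa}{k+8\kappa},\qquad \eta_k=\gamma_k^{3/5}.
\]
No parameter depends on the horizon, the noise levels or an error-bound constant. Since $\gamma_0=1$, the filters in Algorithm~\ref{alg} need no initialization. With $\gamma_k\equiv1$, $\eta_k\equiv0$ and $\beta=\theta\alpha$, the algorithm reduces to \eqref{eq:raw} in regime (A).

\begin{algorithm}[ht]
\caption{RCML with transported filters}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Deterministic $x_0\in\X$ and $u_0\in\Y$, and parameters satisfying \eqref{eq:param}.
\FOR{$k=0,1,2,\dots$}
\STATE Observe $\hat g_k$, $\hat c_k$ and $\hat J_k$ at $x_k$.
\STATE $\bar g_k=(1-\gamma_k)\bigl(\bar g_{k-1}+\alpha^{-1}(x_k-x_{k-1})\bigr)+\gamma_k\hat g_k$.
\STATE $\bar c_k=(1-\gamma_k)\bigl(\bar c_{k-1}+\bar J_{k-1}(x_k-x_{k-1})\bigr)+\gamma_k\hat c_k$ and $\bar J_k=(1-\gamma_k)\bar J_{k-1}+\gamma_k\hat J_k$.
\STATE $\lambda_k=\Pi_\Y\bigl((u_k+\rho\bar c_k)/(1+\eta_k)\bigr)$ and $d_k=\lambda_k-u_k$.
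\STATE $x_{k+1}=\Pi_\X\bigl(x_k-\alpha(\bar g_k+\bar J_k^\top\lambda_k)\bigr)$ and $u_{k+1}=u_k+\beta d_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Averaged-Model Form}

The gains satisfy
\begin{equation}\label{eq:gamma}
\gamma_{k+1}=(1-q\gamma_{k+1}/8)\gamma_k,\qquad\text{so}\qquad \gamma_k/\gamma_{k+1}\le1+\gamma_{k+1}/7 .
\end{equation}
Let $w_{kj}=\gamma_j\prod_{i=j+1}^k(1-\gamma_i)$ and $\Av_k[z_j]=\sum_{j=0}^kw_{kj}z_j$. The weights sum to one, and \eqref{eq:gamma} gives $w_{kj}\le\gamma_k$. Define
\begin{gather*}
D_k=\|x_k-\xs\|^2,\qquad S_k=\Av_k[D_j],\\
\bar\zeta_k=\Av_k[\zeta_j],\qquad \bar Z_k=\Av_k[Z_j],\qquad e_k=\Av_k[\varepsilon_j+Z_j(\xs-x_j)].
\end{gather*}
All iterates are square integrable, by induction from the Lipschitz bounds. Orthogonality of martingale differences gives
\begin{equation}\label{eq:noise}
\E\|\bar\zeta_k\|^2\le\gamma_k\sigma_g^2,\qquad
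\E\|\bar Z_k\|^2\le\gamma_k\sigma_J^2,\qquad
\E\|e_k\|^2\le2\gamma_k(\sigma_c^2+\sigma_J^2\E S_k),
\end{equation}
and likewise $\E\|\Av_k[\varepsilon_j]\|^2\le\gamma_k\sigma_c^2$.

\paragraph{Primal channel}
Line 3 is equivalent to $x_k-\alpha\bar g_k=\Av_k[x_j-\alpha\hat g_j]$. With $\Psi_\lambda(x)=x-\alpha\nabla_x\Lag(x,\lambda)$, we obtain
\begin{equation}\label{eq:primal}
x_{k+1}=\Pi_\X(p_k),\qquad p_k=\Av_k[\Psi_{\lambda_k}(x_j)]-\alpha(\bar\zeta_k+\bar Z_k^\top\lambda_k).
\end{equation}

\paragraph{Pressure channel}
Let $\ell_k(x)=\Av_k[c(x_j)+J(x_j)(x-x_j)]$. Convexity gives $\ell_k\le c$ on $\X$. Line 4 is equivalent to
\begin{equation}\label{eq:model}
m_k(x):=\bar c_k+\bar J_k(x-x_k)=\Av_k[\hat c_j+\hat J_j(x-x_j)]=\ell_k(x)+e_k+\bar Z_k(x-\xs).
\end{equation}
Set
\[
s_k=x_{k+1}-x_k,\qquad r_k=\bar J_ks_k+d_k/\rho,\qquad h_k=e_k-r_k-\eta_k\lambda_k/\rho .
\]
The optimality condition for the projection in line 5, together with \eqref{eq:model}, gives
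\begin{equation}\label{eq:dual}
\nu_k:=\bar c_k-(d_k+\eta_k\lambda_k)/\rho=\ell_k(x_{k+1})+\bar Z_k(x_{k+1}-\xs)+h_k\ \in\ N_\Y(\lambda_k).
\end{equation}
So $h_k$ acts as a shift of the constraints. It collects the averaged noise, the tracking error and the leak.

\section{Theoretical Analysis}

Section~\ref{sec:modulus} estimates the modulus, and Section~\ref{sec:floor} finds the noise floor of the unfiltered iteration. Section~\ref{sec:tracking} proves the one-step and tracking estimates for Algorithm~\ref{alg}. Section~\ref{sec:main} combines them into the main theorem, and Section~\ref{sec:lower} gives the lower bound.

\paragraph{Scope}
Assumptions~\ref{as:problem} and~\ref{as:noise} hold throughout. The letter $C$ denotes an absolute constant. The letter $K$ denotes a constant that depends only on
\[
\mu,\ L,\ L_c,\ M,\ \sigma_g,\ \sigma_c,\ \sigma_J,\ \alpha,\ \beta,\ \rho,\ \|x_0-\xs\|,\ \|u_0\|,\ \|\us\|,
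\]
and on $\Lambda$ in regime (N). Both may change between occurrences. In particular, $K$ does not depend on $k$, on $\omega$, on any Hoffman constant, or on the slack of the inactive constraints.

\subsection{Size of the Sensitivity Modulus}\label{sec:modulus}

For a matrix $A$, let $H_A$ be the maximum of $\|A_I^\dagger\|$ over all sets $I$ of linearly independent rows, where $\dagger$ denotes the pseudoinverse and the empty set contributes zero.

\begin{proposition}[Modulus bounds]\label{prop:modulus}
\leavevmode
\begin{itemize}
\item[(i)] In regime (A), $\omega(\delta_g,\delta_c)\le\delta_g/\mu+(L/\mu)H_A\delta_c$.
\item[(ii)] In regime (N), $\omega(\delta_g,\delta_c)\le\delta_g/\mu+\sqrt{\Lambda\delta_c/\mu}$.
\item[(iii)] In regime (N) with $\X$ polyhedral, there is $H<\infty$ such that every solution of \eqref{eq:pert} satisfies $\|y-\xs\|+\dist(v,\U)\le H(\|t\|+\|e\|)$. Hence $\omega(\delta_g,\delta_c)\le H(\delta_g+\delta_c)$.
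\end{itemize}
\end{proposition}

\begin{proof}
\proofstep{(i) Affine constraints}
Fix $z$, and let $\Pi_e(z)$ be its projection onto $\{x:Ax-b+e\le0\}$. By Carath\'eodory's theorem, this projection has a multiplier supported on a linearly independent set $I$ of active rows. Then $\Pi_e(z)=z-A_I^\dagger(A_Iz-b_I+e_I)$. For each $I$, the shifts $e$ for which this point is feasible and its multiplier is nonnegative form a polyhedron. These finitely many polyhedra cover the convex set of feasible shifts, so $e\mapsto\Pi_e(z)$ is $H_A$-Lipschitz on that set. Now $y=\Pi_e(y-(\nabla f(y)+t)/L)$, and $x\mapsto x-\nabla f(x)/L$ is $(1-\mu/L)$-Lipschitz. Therefore
\[
\|y-\xs\|\le(1-\mu/L)\|y-\xs\|+\|t\|/L+H_A\|e\|,
\]
which proves (i).

\proofstep{(ii) General constraints}
Let $u\in\U$. The points $\xs$ and $y$ minimize the $\mu$-strongly convex functions $\Lag(\cdot,u)$ and $\Lag(\cdot,v)+\ip t\cdot$ over $\X$. Adding the two quadratic growth inequalities gives
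\[
\mu\|y-\xs\|^2\le\ip t{\xs-y}+\ip{u-v}{c(y)-c(\xs)}.
\]
Monotonicity of $N_\Y$ gives $\ip{v-u}{c(y)+e-c(\xs)}\ge0$. Minimizing over $u$, we get
\begin{equation}\label{eq:basic}
\mu\|y-\xs\|^2\le\|t\|\,\|y-\xs\|+\|e\|\dist(v,\U).
\end{equation}
Since $\dist(v,\U)\le\Lambda$, it follows that $\|y-\xs\|\le\|t\|/\mu+\sqrt{\Lambda\|e\|/\mu}$. This proves (ii).

\proofstep{(iii) Polyhedral domain}
We use Hoffman's bound~\cite{hoffman}: if $Q$ is a polyhedron and an affine map $F$ has a zero in $Q$, then $\dist(z,Q\cap F^{-1}(0))\le H_0\|F(z)\|$ for some $H_0$ and all $z\in Q$. Take
\[
Q=\{v'\in\Y:v'_i=0\text{ if }c_i(\xs)<0\}\times N_\X(\xs),\qquad F(v',z')=\nabla_x\Lag(\xs,v')+z' .
\]
The first components of the zeros of $F$ in $Q$ form the set $\U$.

There is $r>0$ such that $\|y-\xs\|+\|e\|\le r$ implies both $N_\X(y)\subseteq N_\X(\xs)$ and $c_i(y)+e_i<0$ for all inactive $i$. In that case $(v,-\nabla_x\Lag(y,v)-t)$ lies in $Q$, and $F$ has norm at most $\|t\|+(L+L_c\Lambda)\|y-\xs\|$ there. In the opposite case, $\dist(v,\U)\le\Lambda\le(\Lambda/r)(\|y-\xs\|+\|e\|)$. So in both cases
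\[
\dist(v,\U)\le H_1(\|y-\xs\|+\|t\|+\|e\|)
\]
for a constant $H_1$. Insert this into \eqref{eq:basic} and solve the quadratic inequality for $\|y-\xs\|$.
\end{proof}

\subsection{Noise Floor of the Unfiltered Backbone}\label{sec:floor}

We first determine what can be achieved without changing the iteration. Condition \eqref{eq:param} is not needed in this subsection.

\begin{proposition}[The floor is quadratic in the noise]\label{prop:floor}
In regime (A), run \eqref{eq:raw} with $\rho,\theta>0$ and $0<\theta\alpha\le1$. Let $\tau_R=\inf\{k:\|x_k-\xs\|+\|u_k-\us\|>R\}$. There is a constant $K_R$, depending only on the problem, $\us$, $\rho$, $\theta$ and $R$, such that
\[
\E\bigl[\mathbf 1_{\{k<\tau_R\}}\bigl(\|x_k-\xs\|^2+\|d_\rho(x_k,u_k)\|^2\bigr)\bigr]\le K_R\bigl(\exp(-\alpha k/K_R)+\alpha(1+\sigma_g^2)+\sigma_c^2\bigr).
\]
The order $\sigma_c^2$ cannot be improved.
\end{proposition}

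\begin{proof}
Below, $K'$ denotes constants with the same dependence as $K_R$.

\proofstep{Step 1: two energies}
Write $\lambda=\lambda_\rho(x,u)$, $d=\lambda-u$ and $G=\nabla f(x)+A^\top\lambda$. Define
\[
V=\|x-\xs\|^2+\frac{\dist(u,\U^\star)^2}{\theta\rho},\qquad
V'=f(x)-f(\xs)+\frac{\|\lambda\|^2-\|u\|^2}{2\rho}.
\]
The function $V'$ has the Lipschitz gradient $(G,d/\rho)$. Both $V'$ and its gradient vanish on $\{\xs\}\times\U^\star$. Hence $|V'|+\|G\|^2+\|d\|^2\le K_0V$ everywhere, for some constant $K_0$.

On the region $\|x-\xs\|+\|u-\us\|\le R$, the vector $\lambda$ lies in a fixed box containing $\us$. For this box, $(x,\lambda)$ solves \eqref{eq:pert} with $(t,e)=(-G,-d/\rho)$. Proposition~\ref{prop:modulus}(iii) therefore gives $V\le K'(\|G\|^2+\|d\|^2)$ on the region.

\proofstep{Step 2: drift}
Let $u'$ be the point of $\U^\star$ nearest to $u$. Monotonicity of $N_{\R^m_+}$ gives $\ip{\lambda-u'}{A(x-\xs)-d/\rho}\ge0$. As in~\cite{rcml}, this implies
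\[
\ip{x-\xs}{G}-\rho^{-1}\ip{u-u'}{d}\ge\rho^{-1}\|d\|^2 .
\]
The increment of \eqref{eq:raw} is $\alpha(-G,\theta d)$ plus an error. This error has conditional mean of norm at most $K'\alpha\sigma_c$, and conditional second moment at most $K'\alpha^2(\sigma_g^2+\sigma_c^2)$.

Put $\Phi=V+\epsilon V'$ with $\epsilon=\min\{1/\theta,1/(2K_0)\}$, so that $V/2\le\Phi\le3V/2$. Bound $\dist(u_{k+1},\U^\star)$ by $\|u_{k+1}-u'\|$, and apply the descent lemma to $V'$. On $\{k<\tau_R\}$ this yields
\[
\E[\Phi_{k+1}\mid\F_k]\le\Phi_k-\alpha\bigl(\rho^{-1}\|d\|^2+\epsilon\|G\|^2\bigr)+K'\alpha\sigma_c\sqrt{\Phi_k}+K'\alpha^2(1+\sigma_g^2+\sigma_c^2).
\]
By Step 1 and Young's inequality, the right side is at most $(1-c_0\alpha)\Phi_k+K'\alpha\sigma_c^2+K'\alpha^2(1+\sigma_g^2)$ for some $c_0\in(0,\theta]$. Multiply by $\mathbf 1_{\{k<\tau_R\}}\ge\mathbf 1_{\{k+1<\tau_R\}}$, take expectations and iterate.

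\proofstep{Step 3: sharpness}
We use a limiting case of the example in \cite[Proposition~4.3]{bias}. Let $f(x)=x^2/2$, $c(x)=x$, $\rho=\theta=1$, $x_0=u_0=0$ and $\zeta_k=0$. Let $\varepsilon_k=\pm\sigma_c$ be independent fair signs. By induction, $x_k=-u_k$ and $u_{k+1}=(1-\alpha)u_k+\alpha[\varepsilon_k]_+$. Thus $\tau_R=\infty$ if $R\ge2\sigma_c$, and $\E x_k^2\ge(\E u_k)^2\to\sigma_c^2/4$.
\end{proof}

With batch size $B$ and $\alpha=T^{-1/2}$, averaging over $k<T$ gives $O(T^{-1/2})+O(1/B)$. To go below this floor, the iteration has to change. From now on all iterates are those of Algorithm~\ref{alg}.

\subsection{Finite-Gain Tracking of the Averaged Model}\label{sec:tracking}

The first lemma compares one step with an arbitrary perturbed problem. It holds along every sample path, so the perturbation may depend on the noise.

\begin{lemma}[One-step comparison]\label{lem:step}
If $(y,v)$ solves \eqref{eq:pert}, then
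\begin{align*}
(1+q)\|x_{k+1}-y\|^2\le{}&(1-q)\Av_k\|x_j-y\|^2+2\alpha\ip{\bar\zeta_k-t+\bar Z_k^\top\lambda_k}{y-x_{k+1}}\\
&+2\alpha\ip{\lambda_k-v}{h_k-e+\bar Z_k(x_{k+1}-\xs)} .
\end{align*}
\end{lemma}

\begin{proof}
Write $x^+=x_{k+1}$ and $\lambda=\lambda_k$. By \eqref{eq:primal} we have $\ip{x^+-p_k}{x^+-y}\le0$, that is,
\begin{multline*}
\frac1{2\alpha}\Av_k\bigl[\|x^+-y\|^2+\|x^+-x_j\|^2-\|x_j-y\|^2\bigr]\\
\le\Av_k\ip{\nabla f(x_j)}{y-x^+}+\ip{\lambda}{\ell_k(y)-\ell_k(x^+)}+\ip{\bar\zeta_k+\bar Z_k^\top\lambda}{y-x^+}.
\end{multline*}
We estimate the right side with three inequalities:
\begin{align*}
\ip{\nabla f(x_j)}{y-x^+}&\le f(y)-f(x^+)-\tfrac\mu2\|x_j-y\|^2+\tfrac L2\|x^+-x_j\|^2,\\
\ip{\lambda}{\ell_k(y)-\ell_k(x^+)}&\le\ip{\lambda-v}{c(y)-\ell_k(x^+)}+\ip v{c(y)-c(x^+)}+\tfrac{L_c\Lambda}2\Av_k\|x^+-x_j\|^2,\\
\Lag(y,v)-\Lag(x^+,v)&\le-\tfrac\mu2\|x^+-y\|^2-\ip t{y-x^+}.
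\end{align*}
The first uses strong convexity and smoothness of $f$. The second uses $\lambda\ge0$, $\ell_k(y)\le c(y)$ and smoothness of $\ip vc$. The third uses the optimality of $y$. The terms $\|x^+-x_j\|^2$ can then be dropped, because $\alpha(L+L_c\Lambda)\le1$. Finally, \eqref{eq:pert}, \eqref{eq:dual} and monotonicity of $N_\Y$ give
\[
\ip{\lambda-v}{c(y)-\ell_k(x^+)}\le\ip{\lambda-v}{h_k-e+\bar Z_k(x^+-\xs)}.
\]
Multiplying by $2\alpha$ completes the proof.
\end{proof}

\begin{lemma}[Averaged recursion]\label{lem:rec}
Suppose that $\E D_{k+1}\le(1-q/2)\E S_k+\varphi_k$ for all $k$, where $\varphi_k\ge0$ and $\varphi_k/\gamma_k^2$ is nondecreasing. Then $\E S_k\le4\kappa\varphi_k+D_0\gamma_k^2$ for all $k$.
\end{lemma}

\begin{proof}
Let $\psi_k=4\kappa\varphi_k+D_0\gamma_k^2$. Then $S_0\le\psi_0$ and $\varphi_k\le q\psi_k/4$. By \eqref{eq:gamma},
\[
\psi_{k+1}\ge(\gamma_{k+1}/\gamma_k)^2\psi_k\ge(1-q\gamma_{k+1}/4)\psi_k .
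\]
If $\E S_k\le\psi_k$, then $S_{k+1}=(1-\gamma_{k+1})S_k+\gamma_{k+1}D_{k+1}$ gives $\E S_{k+1}\le(1-q\gamma_{k+1}/4)\psi_k\le\psi_{k+1}$.
\end{proof}

The next lemma is the central estimate. It turns a crude bound on the error into a bound on the tracking residual that is below the statistical error. Put $P_0=D_0$ and
\[
P_{k+1}=\E\Bigl[D_{k+1}+\frac{\alpha\eta_k}\rho\|\lambda_k-\us\|^2\Bigr].
\]

\begin{lemma}[Residual tracking]\label{lem:tracking}
Let $\Gamma\ge1$ and $T\ge0$, and suppose that
\begin{equation}\label{eq:hyp}
\E S_j\le\Gamma\gamma_j^{2/5}\quad\text{and}\quad P_j\le2\Gamma\gamma_j^{2/5}\qquad\text{for all }j\le T .
\end{equation}
Then $\E[\|d_k\|^2+\|r_k\|^2]\le K\Gamma\gamma_k^{6/5}$ for all $k\le T$, where $K$ does not depend on $\Gamma$ or $T$.
\end{lemma}

\begin{proof}
We have $\xs=\Pi_\X(\Psi_{\us}(\xs))$, and $\us=\Pi_\Y(\us+\rho'c(\xs))$ for every $\rho'>0$. By nonexpansiveness and the Lipschitz bounds, the second moments of $x_k-\xs$, $\lambda_k-\us$ and $u_k-\us$ are at most $K$ for $k\le2$. This settles the cases $k=0,1$.

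\proofstep{Step 1: motion of the model}
For $1\le k\le T$, let $a_k=\lambda_k-\lambda_{k-1}$ and
\[
\iota_k=c(x_k)-m_{k-1}(x_k),\qquad \pi_k=\Psi_{\lambda_{k-1}}(x_k)-p_{k-1},\qquad \xi_k=-\alpha(\zeta_k+Z_k^\top\lambda_{k-1}).
\]
Equations \eqref{eq:primal} and \eqref{eq:model} give
\begin{equation}\label{eq:incr}
\bar c_k-\bar c_{k-1}=\bar J_{k-1}s_{k-1}+\gamma_k(\iota_k+\varepsilon_k),\qquad
p_k-p_{k-1}=\gamma_k(\pi_k+\xi_k)-\alpha\bar J_k^\top a_k .
\end{equation}
The map $\Psi_\lambda$ is $2$-Lipschitz on $\X$ for $\lambda\in\Y$. Hence
\begin{align*}
\|\iota_k\|&\le2M\Av_{k-1}\|x_k-x_j\|+\|\Av_{k-1}[\varepsilon_j]\|,\\
\|\pi_k\|&\le2\Av_{k-1}\|x_k-x_j\|+\alpha\|\bar\zeta_{k-1}\|+\alpha\Lambda\|\bar Z_{k-1}\| .
\end{align*}
Jensen's inequality, \eqref{eq:noise} and then \eqref{eq:hyp} give
\begin{equation}\label{eq:innov}
\E[\|\iota_k\|^2+\|\pi_k\|^2]\le K(\E D_k+\E S_{k-1}+\gamma_k)\le K\Gamma\gamma_k^{2/5}.
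\end{equation}

\proofstep{Step 2: correlation with the new sample}
Let $\lambda_k^\circ$ and $x_{k+1}^\circ$ be the outputs that iteration $k$ would produce if $\zeta_k$, $\varepsilon_k$ and $Z_k$ were zero. They are $\F_k$-measurable. Nonexpansiveness gives
\[
\|\lambda_k-\lambda_k^\circ\|\le\rho\gamma_k\|\varepsilon_k\|,\qquad
\|x_{k+1}-x_{k+1}^\circ\|\le\alpha\gamma_k\bigl(\|\zeta_k\|+\Lambda\|Z_k\|+\rho M\|\varepsilon_k\|\bigr).
\]
Since $\varepsilon_k$ and $\xi_k$ are conditionally centered,
\begin{equation}\label{eq:corr}
\E\ip{a_k}{\varepsilon_k}=\E\ip{\lambda_k-\lambda_k^\circ}{\varepsilon_k}\le K\gamma_k,\qquad
\E\ip{s_k}{\xi_k}=\E\ip{x_{k+1}-x_{k+1}^\circ}{\xi_k}\le K\gamma_k .
\end{equation}

\proofstep{Step 3: an energy inequality for the residual}
Let $2\le k\le T$, and write $\Delta_j=d_j-d_{j-1}$. The memory update gives
\begin{equation}\label{eq:ak}
a_k=\Delta_k+\beta d_{k-1}=\beta d_k+(1-\beta)\Delta_k,\qquad a_k-a_{k-1}=\Delta_k-(1-\beta)\Delta_{k-1}.
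\end{equation}
By \eqref{eq:dual}, $\ip{a_k}{\nu_k-\nu_{k-1}}\ge0$. With \eqref{eq:incr}, this reads
\begin{equation}\label{eq:mono}
\ip{a_k}{\Delta_k}+\eta_k\|a_k\|^2\le\rho\ip{a_k}{\bar J_{k-1}s_{k-1}}+\rho\gamma_k\ip{a_k}{\varepsilon_k}+\ip{a_k}{z_k},
\end{equation}
where $z_k=\rho\gamma_k\iota_k+(\eta_{k-1}-\eta_k)\lambda_{k-1}$. On the left, \eqref{eq:ak} gives
\[
\ip{a_k}{\Delta_k}=\tfrac\beta2\bigl(\|d_k\|^2-\|d_{k-1}\|^2\bigr)+\bigl(1-\tfrac\beta2\bigr)\|\Delta_k\|^2 .
\]
For the right side, firm nonexpansiveness of $\Pi_\X$ gives $\|s_{k-1}\|^2\le\ip{s_{k-1}}{p_{k-1}-p_{k-2}}$. By \eqref{eq:incr} and Young's inequality,
\[
\alpha\ip{a_{k-1}}{\bar J_{k-1}s_{k-1}}\le-\tfrac12\|s_{k-1}\|^2+\tfrac12\gamma_{k-1}^2\|\pi_{k-1}\|^2+\gamma_{k-1}\ip{s_{k-1}}{\xi_{k-1}}.
\]
Also, \eqref{eq:ak} and $\rho\alpha M^2\le1/8$ give
\[
\rho\ip{a_k-a_{k-1}}{\bar J_{k-1}s_{k-1}}\le\frac\rho{2\alpha}\|s_{k-1}\|^2+\frac18\bigl(\|\Delta_k\|^2+\|\Delta_{k-1}\|^2\bigr).
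\]
Insert these bounds into \eqref{eq:mono}. The terms $\|s_{k-1}\|^2$ cancel. Using $\ip{a_k}{z_k}\le\eta_k\|a_k\|^2/2+\|z_k\|^2/(2\eta_k)$, we obtain
\begin{equation}\label{eq:energy}
\tfrac\beta2\|d_k\|^2+\tfrac38\|\Delta_k\|^2+\tfrac{\eta_k}2\|a_k\|^2\le\tfrac\beta2\|d_{k-1}\|^2+\tfrac18\|\Delta_{k-1}\|^2+R_k,
\end{equation}
where
\[
R_k=\frac{\rho\gamma_{k-1}^2}{2\alpha}\|\pi_{k-1}\|^2+\frac{\rho\gamma_{k-1}}\alpha\ip{s_{k-1}}{\xi_{k-1}}+\rho\gamma_k\ip{a_k}{\varepsilon_k}+\frac{\|z_k\|^2}{2\eta_k}.
\]

\proofstep{Step 4: solving the recursion}
By \eqref{eq:gamma}, $0\le\eta_{k-1}-\eta_k\le\gamma_k\eta_{k-1}$. The bound on $P_k$ gives $\eta_{k-1}^2\E\|\lambda_{k-1}\|^2\le K\Gamma\gamma_k^{2/5}$. With \eqref{eq:innov}, this yields $\E\|z_k\|^2\le K\Gamma\gamma_k^{12/5}$. With \eqref{eq:corr}, we then get $\E R_k\le K\Gamma\gamma_k^{9/5}$.

Let $W_k=\E[\frac\beta2\|d_k\|^2+\frac18\|\Delta_k\|^2]$. By \eqref{eq:ak}, $\beta^2\|d_k\|^2\le2\|a_k\|^2+2\|\Delta_k\|^2$, and so
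\[
\tfrac{\beta\eta_k}8W_k\le\E\bigl[\tfrac14\|\Delta_k\|^2+\tfrac{\eta_k}2\|a_k\|^2\bigr].
\]
Hence \eqref{eq:energy} implies $(1+\beta\eta_k/8)W_k\le W_{k-1}+K\Gamma\gamma_k^{9/5}$. For $\widehat W_k=W_k/(\Gamma\gamma_k^{6/5})$, this and \eqref{eq:gamma} give
\[
(1+\beta\eta_k/8)\widehat W_k\le(1+\gamma_k)\widehat W_{k-1}+K\eta_k,\qquad \widehat W_1\le K .
\]
After a number of steps that depends only on $\beta$ and $\kappa$, we have $\gamma_k\le\beta\eta_k/16$. From then on $\widehat W_k\le\max\{\widehat W_{k-1},16K/\beta\}$. Before that, $\widehat W_k\le2\widehat W_{k-1}+K$. Therefore $\E\|d_k\|^2\le K\Gamma\gamma_k^{6/5}$ for $k\le T$.

Finally, \eqref{eq:incr} gives $\|s_k\|\le\gamma_k\|\pi_k+\xi_k\|+\alpha M\|a_k\|$, and $\|a_k\|\le\|d_k\|+\|d_{k-1}\|$. So the same bound holds for $s_k$, and hence for $r_k$.
\end{proof}

\subsection{Last-Iterate Bound without Stopping}\label{sec:main}

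\begin{theorem}[Last-iterate bound]\label{thm:main}
In either regime, Algorithm~\ref{alg} satisfies, for every $k\ge1$,
\begin{equation}\label{eq:main}
\E\|x_k-\xs\|^2\le C\left[\kappa^4\,\omega\Bigl(\frac{\sigma_g}{\sqrt k},\ \frac{\sigma_c}{\sqrt k}+\frac K{k^{3/5}}\Bigr)^2+\frac{\kappa\Lambda^2\sigma_J^2}{\mu^2k}+\frac{\kappa^2\|x_0-\xs\|^2}{k^2}\right].
\end{equation}
The same bound holds for $\E S_{k-1}$. Moreover, $\E[\|d_k\|^2+\|r_k\|^2]\le K(k+1)^{-6/5}$ for all $k\ge0$.
\end{theorem}

\begin{proof}
\proofstep{Step 1: comparison with the true problem}
Apply Lemma~\ref{lem:step} with $(t,e)=0$ and $(y,v)=(\xs,\us)$. Put $\tilde h_k=e_k-r_k-\eta_k\us/\rho$, so that $h_k=\tilde h_k-\eta_k(\lambda_k-\us)/\rho$. The two terms containing $\bar Z_k^\top\lambda_k$ cancel, and we obtain
\[
(1+q)D_{k+1}+\frac{2\alpha\eta_k}\rho\|\lambda_k-\us\|^2\le(1-q)S_k+2\alpha\ip{\bar\zeta_k+\bar Z_k^\top\us}{\xs-x_{k+1}}+2\alpha\ip{\lambda_k-\us}{\tilde h_k}.
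\]
Young's inequality and \eqref{eq:noise} give
\[
P_{k+1}\le(1-q)\E S_k+K\gamma_k+\frac{\alpha\rho}{\eta_k}\E\|\tilde h_k\|^2 .
\]
Suppose that \eqref{eq:hyp} holds with $T=k$. Then Lemma~\ref{lem:tracking} and \eqref{eq:noise} yield
\begin{align}
\E\|\tilde h_k\|^2&\le6\sigma_c^2\gamma_k+K\Gamma\gamma_k^{6/5},\label{eq:htilde}\\
P_{k+1}&\le(1-q)\E S_k+6\alpha\rho\sigma_c^2\gamma_k^{2/5}+K_1\Gamma\gamma_k^{3/5},\label{eq:P}
\end{align}
where $K_1$ is a fixed constant of the same type as $K$.

\proofstep{Step 2: closing the loop}
Condition \eqref{eq:hyp} holds for $T=0$ with $\Gamma_0=\max\{1,D_0,24\kappa\alpha\rho\sigma_c^2\}$. If it holds for $T=k$ with some $\Gamma\ge\Gamma_0$, then \eqref{eq:P} gives
\[
P_{k+1}\le\bigl(1-\tfrac34q+K_1\gamma_k^{1/5}\bigr)\Gamma\gamma_k^{2/5}.
\]
Let $k_1$ be the first index with $K_1\gamma_{k_1}^{1/5}\le q/4$. For $k<k_1$, it follows that \eqref{eq:hyp} holds for $T=k+1$ with $2(1+K_1)\Gamma$ in place of $\Gamma$. For $k\ge k_1$, we get $P_{k+1}\le(1-q/2)\Gamma\gamma_k^{2/5}\le2\Gamma\gamma_{k+1}^{2/5}$. In this case \eqref{eq:gamma} also gives
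\[
\E S_{k+1}\le(1-q\gamma_{k+1}/2)\Gamma\gamma_k^{2/5}\le\Gamma\gamma_{k+1}^{2/5},
\]
so $\Gamma$ need not be increased. Thus \eqref{eq:hyp} holds for all $T$ with one $\Gamma\le K$. The last assertion of the theorem now follows from Lemma~\ref{lem:tracking}.

\proofstep{Step 3: size of the effective shift}
Apply Lemma~\ref{lem:rec} to \eqref{eq:P}, and insert the resulting bound on $\E S_k$ back into \eqref{eq:P}. This gives $P_{k+1}\le30\kappa\alpha\rho\sigma_c^2\gamma_k^{2/5}+K\gamma_k^{3/5}$. Multiplying by $\eta_k/(\alpha\rho)$, we find
\begin{equation}\label{eq:leak}
\rho^{-2}\eta_k^2\,\E\|\lambda_k-\us\|^2\le30\kappa\sigma_c^2\gamma_k+K\gamma_k^{6/5}.
\end{equation}
Together with \eqref{eq:htilde}, this yields
\begin{equation}\label{eq:h}
\E\|h_k\|^2\le\delta_k^2:=72\kappa\sigma_c^2\gamma_k+K\gamma_k^{6/5}.
\end{equation}

\proofstep{Step 4: comparison with a random problem}
The pair $(\bar\zeta_k,h_k)$ belongs to $\Theta$ on every sample path. This is automatic in (N). In (A), it holds because \eqref{eq:dual} gives $Ax_{k+1}-b+h_k=\nu_k\le0$. Apply Lemma~\ref{lem:step} with $(t,e)=(\bar\zeta_k,h_k)$ and $y=x(\bar\zeta_k,h_k)$. Only the Jacobian errors remain:
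\[
(1+q)\|x_{k+1}-y\|^2\le(1-q)\Av_k\|x_j-y\|^2+2\alpha\Lambda\|\bar Z_k\|\bigl(\|x_{k+1}-y\|+\|x_{k+1}-\xs\|\bigr).
\]
By Young's inequality, the last term is at most $q\|x_{k+1}-y\|^2+\frac q6D_{k+1}+7\kappa\alpha^2\Lambda^2\|\bar Z_k\|^2$. In the same way,
\begin{align*}
\|x_{k+1}-y\|^2&\ge(1-\tfrac q6)D_{k+1}-6\kappa\|y-\xs\|^2,\\
\Av_k\|x_j-y\|^2&\le(1+\tfrac q6)S_k+7\kappa\|y-\xs\|^2 .
\end{align*}
Since $(1-q)(1+q/6)\le(1-q/2)(1-q/3)$ and $1-q/3\ge2/3$, we conclude that
\begin{equation}\label{eq:contract}
D_{k+1}\le(1-q/2)S_k+20\kappa\|y-\xs\|^2+11\kappa\alpha^2\Lambda^2\|\bar Z_k\|^2 .
\end{equation}

\proofstep{Step 5: summation}
Let $\omega_k=\omega(\sigma_g\sqrt{\gamma_k},\delta_k)$, which is finite by Proposition~\ref{prop:modulus}. The definition of $\omega$ gives
\[
\|y-\xs\|^2\le\omega_k^2\Bigl(1+\frac{\|\bar\zeta_k\|^2}{\sigma_g^2\gamma_k}+\frac{\|h_k\|^2}{\delta_k^2}\Bigr).
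\]
By \eqref{eq:noise} and \eqref{eq:h}, the right side has expectation at most $3\omega_k^2$. So \eqref{eq:contract} gives the recursion of Lemma~\ref{lem:rec} with
\[
\varphi_k=60\kappa\omega_k^2+11\kappa\alpha^2\Lambda^2\sigma_J^2\gamma_k .
\]
By \eqref{eq:scaling}, $\omega_k\le(\gamma_k/\gamma_{k+1})\omega_{k+1}$, so $\varphi_k/\gamma_k^2$ is nondecreasing. The lemma and $\kappa\alpha=1/\mu$ give
\[
\max\{\E S_k,\E D_{k+1}\}\le300\kappa^2\omega_k^2+55\Lambda^2\sigma_J^2\gamma_k/\mu^2+D_0\gamma_k^2 .
\]
Finally, $\gamma_{k-1}\le8\kappa/k$ and \eqref{eq:scaling} imply $\omega_{k-1}\le24\kappa\,\omega(\sigma_gk^{-1/2},\sigma_ck^{-1/2}+Kk^{-3/5})$. This proves \eqref{eq:main}.
\end{proof}

The constraint geometry enters the proof only in Step 5. This is why the algorithm does not need to know it. The first corollary concerns the error measure and the hypotheses of \cite[Theorem~5.7]{rcml}.

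\begin{corollary}[Affine constraints]\label{cor:affine}
In regime (A), for all $k\ge1$,
\[
\E\bigl[\|x_k-\xs\|^2+\|d_\rho(x_k,u_k)\|^2\bigr]\le\frac Ck\Bigl(\frac{\kappa^4\sigma_g^2}{\mu^2}+(\kappa^6H_A^2+\kappa^2\rho^2)\sigma_c^2\Bigr)+\frac{K(1+H_A^2)}{k^{6/5}} .
\]
\end{corollary}

\begin{proof}
The bound on $x_k$ follows from Theorem~\ref{thm:main}, Proposition~\ref{prop:modulus}(i) and $L/\mu\le\kappa$. In this regime $\bar c_k=c(x_k)+e_k$ and $[u_k+\rho\bar c_k]_+=(1+\eta_k)\lambda_k$. Hence
\[
\|d_\rho(x_k,u_k)\|\le\rho\|e_k\|+\eta_k\|\lambda_k\|+\|d_k\| .
\]
The three terms are bounded by \eqref{eq:noise}, \eqref{eq:leak} and Theorem~\ref{thm:main}.
\end{proof}

With batch size $B$, the leading term is proportional to $1/(Bk)$, the inverse of the number of samples.

\begin{corollary}[Nonlinear constraints]\label{cor:nonlinear}
In regime (N), for all $k\ge1$,
\[
\E\|x_k-\xs\|^2\le\frac{C\kappa^4\Lambda\sigma_c}{\mu\sqrt k}+\frac K{k^{3/5}} .
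\]
If $\X$ is polyhedral and $H$ is the constant of Proposition~\ref{prop:modulus}(iii), then also
\[
\E\bigl[\|x_k-\xs\|^2+\dist(u_k,\U^\star)^2+\mathcal R(x_k,u_k)\bigr]\le\frac{K(1+H^4)}k .
\]
\end{corollary}

\begin{proof}
The first bound follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:modulus}(ii). For polyhedral $\X$, part (iii) gives $\E D_{k+1}+\E S_k\le K(1+H^2)\gamma_k$. By \eqref{eq:primal} and \eqref{eq:dual}, the pair $(x_{k+1},\lambda_k)$ solves \eqref{eq:pert} with
\[
t=\pi_{k+1}/\alpha,\qquad e=-\iota_{k+1}-r_k-\eta_k\lambda_k/\rho .
\]
The first inequality in \eqref{eq:innov}, the bound on $r_k$ and $\|\lambda_k\|\le\Lambda$ give $\E[\|t\|^2+\|e\|^2]\le K(1+H^2)\gamma_k$. A second use of part (iii) gives $\E\dist(\lambda_k,\U)^2\le K(1+H^4)\gamma_k$. The same bound holds for $u_{k+1}=\lambda_k-(1-\beta)d_k$.

It remains to bound $\mathcal R$. For $u'\in\U$, $x\in\X$ and $\lambda=\lambda_\rho(x,u)$, we have $\|\lambda-u'\|\le\|u-u'\|+\rho M\|x-\xs\|$ and
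\[
\|\nabla_x\Lag(x,\lambda)-\nabla_x\Lag(\xs,u')\|\le(L+L_c\Lambda)\|x-\xs\|+M\|\lambda-u'\| .
\]
Since $\mathcal R(\xs,u')=0$, it follows that $\mathcal R(x,u)\le K(\|x-\xs\|^2+\dist(u,\U)^2)$.
\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

Fix the problem and $(t,e)\in\Theta$. Consider the segment of problems with objective $f+s\ip t\cdot$ and constraint map $c+se$, where $s\in[0,1]$. Let the Jacobians be exact, and let
\[
\zeta_j=\sigma_gG_j\,t/\|t\|,\qquad \varepsilon_j=\sigma_cG'_j\,e/\|e\|,
\]
with independent standard normal variables $G_j,G_j'$ and the convention $0/0=0$. This noise satisfies Assumption~\ref{as:noise}. The minimax risk of the hardest such segment is
\[
\mathfrak M_k=\sup_{(t,e)\in\Theta}\ \inf_{\hat x}\ \sup_{s\in[0,1]}\E_s\|\hat x-x(st,se)\|^2 .
\]
The infimum is over all algorithms that make $k$ adaptive queries and know everything except $s$.

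\begin{proposition}[Lower bound]\label{prop:lower}
For every problem and every $k\ge1$, $\ \mathfrak M_k\ge\frac1{64}\,\omega(\sigma_g/\sqrt k,\sigma_c/\sqrt k)^2$.
\end{proposition}

\begin{proof}
We use Le Cam's two-point method. Fix $(t,e)\in\Theta$. Let $a=\max\{1,\sqrt k\|t\|/\sigma_g,\sqrt k\|e\|/\sigma_c\}$ and $N=\lceil a\rceil\le2a$. By the triangle inequality, there are adjacent $s,s'\in\{0,1/N,\dots,1\}$ whose solutions are at distance $\Delta\ge\|x(t,e)-\xs\|/(2a)$.

By the chain rule, the Kullback--Leibler divergence between the two laws of the transcript is
\[
\frac k{2N^2}\Bigl(\frac{\|t\|^2}{\sigma_g^2}+\frac{\|e\|^2}{\sigma_c^2}\Bigr)\le1 .
\]
By Pinsker's inequality, the two laws have common mass at least $1-1/\sqrt2\ge1/4$. For any $\hat x$, the squared distances to the two solutions add up to at least $\Delta^2/2$. So one of the two risks is at least $\Delta^2/16$. Take the supremum over $(t,e)$.
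\end{proof}

If the Jacobians are exact and $k\ge(K/\sigma_c)^{10}$, then Theorem~\ref{thm:main}, \eqref{eq:scaling} and Proposition~\ref{prop:lower} give
\[
\E\|x_k-\xs\|^2\le C\bigl(\kappa^4\,\mathfrak M_k+\kappa^2\|x_0-\xs\|^2/k^2\bigr).
\]

\begin{remark}[Both rates are sharp]
Let $f(x)=\mu\|x\|^2/2$ on $\R^2$, and let $c_\pm(x)=\pm x_2-x_1/\chi$ with $\chi\ge1$. Then $\|A\|=\sqrt2$ and $H_A=\chi/\sqrt2$. Take $t=0$ and $e=\delta(1,1)/\sqrt2$, where $\delta=\sigma_c/\sqrt k$. The problem with shift $se$ has solution $(s\chi\delta/\sqrt2,0)$. Its multiplier has equal coordinates and norm $s\mu\chi^2\delta/2$. The proof above gives the lower bound $H_A^2\sigma_c^2/(64k)$, which matches the dependence on $H_A$, $\sigma_c$ and $k$ in Corollary~\ref{cor:affine}.

For large $k$ we may also choose $\chi^2=2\Lambda/(\mu\delta)$. All multipliers along the segment then lie in $\Y$, and the lower bound becomes $\Lambda\sigma_c/(64\mu\sqrt k)$. This matches the first bound of Corollary~\ref{cor:nonlinear}. The hard problem here changes with $k$. By the second bound of that corollary, no fixed problem on a polyhedral domain is this hard.
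\end{remark}

\subsection{Summary of the Theoretical Findings}

The unfiltered iteration has a mean-square noise floor of order $1/B$. With transported filters and a leak, the multiplier loop follows the averaged model with root-mean-square residual $O(k^{-3/5})$, and the floor disappears. The error of the last iterate is then governed by $\omega(\sigma_g/\sqrt k,\sigma_c/\sqrt k)^2$, which is also a lower bound on the risk of the hardest segment. This quantity is $O(k^{-1/2})$ uniformly under a multiplier bound, and $O(1/k)$ for each problem on a polyhedral domain.

\section{Conclusion}

We have shown that a finite-gain multiplier loop with one sample per iteration attains the optimal order of accuracy for strongly convex problems with sampled constraints. The guarantee holds for the last iterate, needs no stopping, and adapts to the sensitivity of the problem.

Several limitations remain. First, the filter gain uses $\mu$, and the nonlinear regime needs a multiplier bound and bounded Jacobian samples. Second, we have not optimized the power of $\kappa$, and the inductions give a very large constant $K$ in the lower-order term. Third, the lower bound concerns segments through the given problem rather than an infinitesimal neighborhood, and it does not cover the term caused by Jacobian noise. Finally, the results are theoretical and we report no experiments. Sharp constants and merely convex objectives are natural subjects for further work.

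\end{document}
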